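\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ei}{\varepsilon_{\rm inv}}
\newcommand{\an}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\title{Sharp amplification of inversion errors in JKO flow models\\ with optimal transport blocks}
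\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A JKO flow model generates data by numerically inverting $N$ learned blocks. Cheng, Lu, Tan and Xie controlled the effect of inversion errors by assuming that every inverse block is globally Lipschitz, and suggested that this assumption might be relaxed. In this paper, we determine the cost of removing it when the blocks are optimal transport maps, as they are in the exact JKO scheme and in input convex architectures. In dimension $d$, for data at bounded Wasserstein distance from the Gaussian, the worst-case amplification is $d^{(N+1)/2}$, up to a factor $(N\log d)^{O(N)}$. Thus one block can amplify an error by about $d$, but each further block contributes only about $\sqrt d$. The lower bound affects nearly every generated sample, although the data are Gaussian and the flow equals the exact JKO flow outside a set of very small probability. The upper bound needs only a data density with finite second moment, and rests on a contact-set inequality for pairs of convex functions. Consequently, with the usual $N\asymp\log(1/\eps)$ blocks, inversion errors polynomially small in $\eps/d$ can destroy the generated distribution, while quasi-polynomially small ones are tolerated. We also show that under the Lipschitz assumption the base of the known exponential factor is optimal.
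\end{abstract}

\section{Introduction}

Flow-based generative models learn an invertible map from data to noise and produce samples by running it backwards. In the JKO flow model \cite{xu}, the map is a composition of blocks $T_1,\dots,T_N$, each trained to perform one step of the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{jko}. Cheng, Lu, Tan and Xie \cite{cltx} proved that if every step meets its first-order condition up to $\eps$, then $N\lesssim\log(1/\eps)$ blocks generate the data up to $O(\eps^2)$ in Kullback--Leibler (KL) divergence. Their bound involves the data only through its $\W$-distance to the noise distribution, and otherwise does not depend on the dimension.

That guarantee concerns exact inverses. To allow an inversion error $\ei$ in each block, \cite{cltx} assumes in addition that every $T_n^{-1}$ is $e^{\gamma K}$-Lipschitz on $\R^d$, where $\gamma$ is the step size. The error is then amplified by a factor of order at most $e^{\gamma KN}$. Unlike the first-order condition, this hypothesis constrains the flow in regions that the data almost never visit. Section 5.2.1 of \cite{cltx} suggests relaxing it by truncation. We determine how far this part of the theory can be improved, and begin with an overview of the results.

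We first construct a flow for Gaussian data that satisfies the first-order condition, and whose blocks are smooth optimal transport (OT) maps, in which uniformly small inversion errors are amplified by
\[
\Big(\frac{d}{C\ell}\Big)^{(N+1)/2},\qquad \ell=N^2\log d+\log\frac{2}{\gamma\eps\ei}
\]
(Theorem \ref{thm:lower}). The failure is not confined to the tails. Apart from mass $\eps$, the data and the generated samples lie in two sets whose distance is $\ei$ times this factor. Yet with probability at least $1-\eps$, the forward trajectory of a data point is exactly that of the ideal JKO flow. Regularity on a set of high probability therefore cannot replace the global Lipschitz assumption at no cost.

We then prove that this power of $d$ is the right one. For any flow with OT blocks that satisfies the first-order condition, the amplification is at most $(CHdN^3/\alpha^3)^{(N+1)/2}$, outside an event whose probability is at most $\alpha$ plus the forward error (Theorem \ref{thm:upper}). Here $H$ depends only on $\gamma$ and the initial $\W$-distance, and no Lipschitz constant appears. A single block can amplify by nearly $d$, so estimating the blocks one at a time gives $d^N$ at best. The square root comes from an inequality that couples two consecutive blocks. Together, the two theorems identify the inversion accuracy that such flows require (Corollary \ref{cor:tol}).

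Finally, we return to the Lipschitz setting. For every $K'<K$, an amplification of order $e^{\gamma K'N}$ occurs for nearly all samples, already in dimension $d\asymp N+\log(1/(\eps\ei))$ (Theorem \ref{thm:lip}). Hence the exponential rates in Proposition 5.4 and Corollary 5.5 of \cite{cltx} cannot be lowered.

\subsection{Flow models with optimal transport blocks}

By Brenier's theorem, the minimizer of the per-block training objective is the gradient of a convex function \cite[Section 3.2]{cltx}. The JKO implementations in \cite{alvarez,mokrov} and the convex potential flows of \cite{huang} impose this form through input convex neural networks. Inverting such a block means solving a convex program, which is done to finite accuracy. The theory of \cite{cltx} allows more general blocks, so our lower bounds apply to it as well. Our upper bound uses the OT structure.

\subsection{Additional related works}

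\paragraph{Stability of pushforwards by OT maps.}
The closest result to our upper bound is by Carlier, Delalande and M\'erigot \cite{cdm}. For one Lipschitz convex potential on a ball and a source of bounded density, they show that the pushforward is $1/3$-H\"older in $\W$ with respect to the source, and that $1/3$ is optimal. Their constants involve factors exponential in $d$, and iterating their bound gives the exponent $3^{-N}$. We are not aware of an earlier sharp dependence on the dimension for compositions of OT maps.

\paragraph{Instability of generative flows.}
Numerical non-invertibility of invertible networks was documented in \cite{behrmann}, and \cite{tam} shows that the geometry of the data can force large Jacobians. Our data are a translate of the noise, so that obstruction is absent. For diffusion samplers, Zhou \cite{zhou} shows that a score which is accurate under the forward marginals can make discretized samplers diverge in Wasserstein distance. Our examples share the idea of altering the model where the training distribution has little mass. In \cite{zhou} the altered region is reached by rare trajectories and weak convergence survives. Here nearly every trajectory reaches it. For probability flow ODEs, \cite{chen} avoids exponential amplification by adding a stochastic corrector.

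\paragraph{Sources of the techniques.}
That a set of small measure can be close to most points in high dimension is the concentration phenomenon used to explain adversarial examples \cite{mahloujifar}. Our nested coverings are a geometric form of successive refinement in source coding \cite{equitz}, and rely on a theorem of Rogers \cite{rogers}. The upper bound adapts the Alexandrov--Bakelman--Pucci contact-set method \cite{cc} and the idea of engulfing of sections of a convex function \cite{gutierrez}. It also uses the remainder term in the transport proof of Gaussian entropy inequalities \cite{cordero}.

\subsection{Notations}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm, and $\|\cdot\|_\rho$, $\an{\cdot,\cdot}_\rho$ for the norm and inner product of $L^2(\rho;\R^d)$. Balls $B(x,r)$ are closed. The set $\mathcal P_2^r$ consists of the probability densities with finite second moment. Throughout, $q=\calN(0,I_d)$ and $g\sim q$. The letters $C,c$ denote positive constants that may change from line to line and are universal unless stated otherwise.

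The Prokhorov distance $d_{\rm P}(\mu,\nu)$ is the infimum of those $r$ for which some coupling $(X,Y)$ of $\mu$ and $\nu$ has $\P(\|X-Y\|>r)\le r$. We call $\mu$ and $\nu$ \emph{$(r,\eps)$-separated} if there are Borel sets $D,D'$ with $\dist(D,D')\ge r$, $\mu(D)\ge1-\eps$ and $\nu(D')\ge1-\eps$. In that case every coupling has $\P(\|X-Y\|\ge r)\ge1-2\eps$, and so $\W(\mu,\nu)\ge\mathcal W_1(\mu,\nu)\ge(1-2\eps)r$.

\section{Preliminaries}\label{sec:pre}

The two lemmas of this section are proved in Appendix \ref{app:pre}.

\subsection{Convex potentials and the Fenchel gap}\label{sec:gap}

Let $\varphi:\R^d\to\R$ be convex and suppose that $R=\nabla\varphi$ is a $C^1$-diffeomorphism of $\R^d$. The conjugate $\psi=\varphi^*$ is then $C^2$, strictly convex and superlinear, and $\nabla\psi=R^{-1}$. The \emph{Fenchel gap}
\[
\Phi(y,z):=\varphi(y)+\psi(z)-\an{y,z}
\]
is nonnegative and vanishes exactly when $z=R(y)$. Expanding the definition gives
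\begin{equation}\label{eq:id}
\Phi(y+a,R(y)+b)=\Phi(y,R(y)+b)+\Phi(y+a,R(y))-\an{a,b}.
\end{equation}
For $y\in\R^d$ and $t>0$ we define a convex body, a norm and a Gaussian width by
\[
E(y,t):=\{b:\Phi(y,R(y)+b)\le t\},\qquad |a|_{y,t}:=\max_{b\in E(y,t)}|\an{a,b}|,\qquad w(y,t):=\E|g|_{y,t}.
\]
Since $\E|\an{g,b}|\ge\|b\|/2$, we have
\begin{equation}\label{eq:rad}
\|b\|\le2w(y,t)\quad\text{for }b\in E(y,t),\qquad |a|_{y,t}\le2w(y,t)\|a\|\quad\text{for }a\in\R^d.
\end{equation}

\begin{lemma}[Engulfing]\label{lem:engulf}
(i) If $|z-y|_{y,t}<t$, then $\Phi(y,R(z))\le t$.
(ii) If also $|x-y|_{y,t}<t$, then $\Phi(x,R(z))\le3t$.
\end{lemma}

\subsection{Covering a ball by smaller balls}

Rogers \cite{rogers} proved that for $d\ge9$ and $0<\theta<1$, the unit ball of $\R^d$ can be covered by at most $Cd^{5/2}\theta^{-d}$ balls of radius $\theta$. We need the centers to lie strictly inside.

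\begin{lemma}\label{lem:cover}
The centers of such a covering can be chosen in $B(0,\sqrt{1-\theta^2})$.
\end{lemma}

\section{Setup of the flow model and assumptions}\label{sec:setup}

We work in the model of \cite{cltx} with the standard normal target. Fix a step size $\gamma\in(0,2)$, accuracies $\eps,\ei\in(0,1]$ and a data density $p\in\mathcal P_2^r$. Put
\[
W:=\W(p,q),\qquad H:=(2+W^2)/\gamma\ge1.
\]

\subsection{Forward process}

The blocks are bijections $T_n$ of $\R^d$ with inverses $R_n:=T_n^{-1}$. They define $p_0=p$ and $p_n=(T_n)_\#p_{n-1}$. A map is called non-degenerate if preimages of Lebesgue null sets are null.

\begin{assumption}[First-order condition]\label{as:first}
For $1\le n\le N$, the maps $T_n$ and $R_n$ are non-degenerate, $T_n\in L^2(p_{n-1})$, $p_n\in W^{1,1}_{\rm loc}$, and
\begin{equation}\label{eq:xi}
\xi_n:=\nabla\log\frac{p_n}{q}-\frac{T_{p_n}^{p_{n-1}}-\Id}{\gamma}\qquad\text{satisfies}\qquad\|\xi_n\|_{p_n}\le\eps,
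\end{equation}
where $T_{p_n}^{p_{n-1}}$ is the OT map from $p_n$ to $p_{n-1}$.
\end{assumption}

This is Assumption 1 of \cite{cltx}, in the explicit form given for the KL divergence in Section 3.2 there. The field $\xi_n$ is the strong subgradient at $p_n$ of $\KL(\cdot\|q)+\W^2(p_{n-1},\cdot)/(2\gamma)$; see \cite[Chapter 10]{ags} and \cite{gt}. Under this assumption, Theorem 4.3 and Lemma 4.2 of \cite{cltx} state that
\begin{equation}\label{eq:fwd}
\W^2(p_n,q)\le(1+\gamma/2)^{-n}W^2+4\eps^2,\qquad \KL(p_n\|q)\le\frac{\W^2(p_{n-1},q)}{2\gamma}+\eps^2.
\end{equation}
With Pinsker's inequality, these give
\begin{equation}\label{eq:tv}
\TV(p_N,q)\le\frac{3\eps}{2\sqrt\gamma}\qquad\text{if}\qquad N\ge1+\frac8\gamma\log\frac{\max(W,1)}{\eps}.
\end{equation}

\subsection{Computed reverse process and OT blocks}

The exact reverse process outputs $q_0=(R_1\circ\cdots\circ R_N)_\#q$, and $\TV(p,q_0)=\TV(p_N,q)$. The computed reverse process uses maps $S_n$ in place of $R_n$, so that $\tilde q_N=q$ and $\tilde q_{n-1}=(S_n)_\#\tilde q_n$. The next condition is Assumption 2 of \cite{cltx}.

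\begin{assumption}[Inversion error]\label{as:inv}
Each $S_n$ is non-degenerate, belongs to $L^2(\tilde q_n)$, and satisfies $\|T_n\circ S_n-\Id\|_{\tilde q_n}\le\ei$.
\end{assumption}

In place of a Lipschitz bound we consider the following condition, which involves no constants.

\begin{assumption}[OT blocks]\label{as:ot}
Each $R_n$ is a $C^1$-diffeomorphism of $\R^d$, and $R_n=\nabla\varphi_n$ with $\varphi_n$ convex.
\end{assumption}

Under Assumption \ref{as:ot} we have $T_{p_n}^{p_{n-1}}=R_n$. We write $A_n:=\nabla R_n\succ0$, and $\Phi_n$, $w_n$ for the objects of Section \ref{sec:gap} attached to $\varphi_n$.

\section{Lower bounds for the reverse process}\label{sec:lower}

In this section $p=\calN(m,I_d)$ for an arbitrary $m\in\R^d$. The exact JKO iterates are $\calN(m_n,I_d)$ with $m_n=(1+\gamma)^{-n}m$. The exact blocks are translations, which do not amplify errors. All proofs are in Appendix \ref{app:lower}.

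\subsection{Altering the exact flow on a small set}

\begin{lemma}\label{lem:plant}
Let $\Omega\subset\R^d$ be closed and $\Lambda,B\ge1$. Let $u_1,\dots,u_N\in C^\infty(\R^d)$ vanish outside $\Omega$ and satisfy, everywhere,
\[
\Lambda^{-1}I\preceq I+\nabla^2u_n\preceq\Lambda I,\qquad\|\nabla u_n\|\le B,\qquad\|\nabla^3u_n\|\le B.
\]
Define $\bar R_n:=\Id+\nabla u_n$ and $R_n(y):=m_{n-1}+\bar R_n(y-m_n)$. There is a universal $C\ge1$ such that, if
\begin{equation}\label{eq:small}
q(\Omega)\le\Big(\frac{\gamma\eps}{CNd\Lambda^NB}\Big)^4,
\end{equation}
then Assumptions \ref{as:first} and \ref{as:ot} hold. Moreover $p(m+\Omega)\le\eps$, and every $x\notin m+\Omega$ has the same forward trajectory as under the exact JKO flow.
\end{lemma}

\subsection{Amplification by a power of the dimension}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $C_0\ge1$ with the following property. Let $N\ge1$ and $\ell:=N^2\log d+\log(2/(\gamma\eps\ei))$, and suppose $d\ge\max(9,4C_0\ell)$. Then there are $C^\infty$ blocks $T_n$ as in Lemma \ref{lem:plant}, and maps $S_n$, such that Assumptions \ref{as:first}--\ref{as:ot} hold, $\sup_y\|T_n(S_n(y))-y\|\le\ei$ for all $n$, and $\tilde q_0$ and $p$ are $(r,\eps)$-separated with
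\[
r=\Big(\frac{d}{C_0\ell}\Big)^{(N+1)/2}\ei .
\]
\end{theorem}

The construction uses $N$ nested, nearly optimal coverings by balls. Their radii have ratio $\theta\asymp\sqrt{\ell/d}$. Shrinking each ball by a factor $1-\theta^2/8$ makes the total volume negligible, yet each center stays inside a shrunken ball of the next coarser covering. The inverse block $R_n$ nearly collapses the shrunken balls of level $n$ to their centers. An error of $\theta^2$ times the finest radius suffices to push a sample into a shrunken ball. The sample then passes from center to center up to the coarsest level. The total gain is $\theta^{-2}\cdot\theta^{-(N-1)}$.

\subsection{Amplification under the Lipschitz condition}

If every $R_n$ is $e^{\gamma K}$-Lipschitz, then $\W(\tilde q_0,q_0)\le\ei e^{\gamma K(N+1)}/(\gamma K)$ by \cite[Proposition 5.4]{cltx}. The next theorem shows that the base $L=e^{\gamma K}$ cannot be reduced, even if only one block is inverted inexactly.

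\begin{theorem}\label{thm:lip}
For any $1<L'<L$ there are $C,c>0$, depending only on $L$ and $L'$, with the following property. If $d\ge C\big(N+\log(2/(\gamma\eps\ei))\big)$, then there are $C^\infty$-diffeomorphisms $T_n,S_n$ satisfying Assumptions \ref{as:first}--\ref{as:ot} such that
\begin{itemize}
\item[(i)] the blocks are as in Lemma \ref{lem:plant}, and all $T_n$ and $T_n^{-1}$ are $L$-Lipschitz;
\item[(ii)] $S_n=T_n^{-1}$ for $n<N$, and $\sup_y\|T_N(S_N(y))-y\|\le\ei$;
\item[(iii)] $\tilde q_0$ and $p$ are $(c\,(L')^N\ei,\eps)$-separated.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the exact reverse process]
In both theorems $\TV(p,q_0)=\TV(p_N,q)\le\eps+\|m_N\|$. A separation $r$ from $p$ therefore gives $\W(\tilde q_0,q_0)\ge(1-3\eps-\|m_N\|)r$. Take $\|m\|=1$, $\eps$ small, and $N=\lceil(8/\gamma)\log(1/\eps)\rceil$ as in \cite{cltx}. Theorem \ref{thm:lip} then gives $\W(\tilde q_0,q_0)\gtrsim\ei\eps^{-8K'}$ for any $K'<K$, against the upper bound $O(\ei\eps^{-8K})$ of \cite[Corollary 5.5]{cltx}.
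\end{remark}

\section{Generation guarantee without a Lipschitz condition}\label{sec:upper}

We return to an arbitrary $p\in\mathcal P_2^r$. Assumptions \ref{as:first} and \ref{as:ot} are in force throughout the section, and the proofs are in Appendix \ref{app:upper}.

A heuristic for infinitesimal errors explains the exponent. Along a trajectory,
\[
\|A_1\cdots A_N\|\le\|A_1^{1/2}\|\,\prod_{n=2}^N\|A_{n-1}^{1/2}A_n^{1/2}\|\;\|A_N^{1/2}\|.
\]
The square of a middle factor is at most $\tr(A_{n-1}A_n)=\operatorname{div}(R_{n-1}\circ R_n)$. After integration by parts, its mean is of order $d$ rather than $d^2$. So each of the $N+1$ factors is typically $O(\sqrt d)$. This argument says nothing about finite errors: in Theorem \ref{thm:lower}, the Jacobian is the identity at typical points. To treat finite errors we measure them by the Fenchel gaps $\Phi_n$.

\subsection{Estimates for one block}

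\begin{lemma}[Averaged derivative bounds]\label{lem:avg}
For $1\le n\le N$, we have $\int\|\nabla p_n\|\,dy\le6H\sqrt d$ and $\int\tr A_n\,dp_n\le4d$. For $2\le n\le N$, we also have $\int\|A_n-I\|_{\rm HS}\,dp_n\le14H$.
\end{lemma}

\begin{lemma}[Typical width]\label{lem:width}
Let $1\le n\le N$, $\eta\in(0,1)$ and $0<t\le\eta/H^2$. Then $w_n(y,t)\le6\sqrt{td/\eta}$ for all $y$ outside a set of $p_n$-measure at most $64\eta$.
\end{lemma}

\subsection{Estimate for two consecutive blocks}

The main tool is the next inequality. Its event quantifies over all $z$, and the dimension enters its bound only through $\E|g|_*$.

\begin{lemma}[Contact-set inequality]\label{lem:contact}
Let $R$ and $\Phi$ be as in Section \ref{sec:gap}, and let $|\cdot|_*$ be any norm on $\R^d$. Let $x',y'\in\R^d$, $\sigma,\tau,\lambda>0$ and $Y=y'+\sigma g$. Then
\[
\P\Big(\exists z\in\R^d:\ |z-x'|_*>2\tau+\frac{\Phi(Y,z)}{\lambda}\Big)\le\P\big(|R(Y)-x'|_*>\tau\big)+\frac\lambda\sigma\,\E|g|_*.
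\]
\end{lemma}

We apply it to block $n$ with a norm built from block $n-1$. The outcome is that the Fenchel gap, which scales like a squared distance, grows by a factor of order $d$ per block.

\begin{proposition}\label{prop:two}
Let $2\le n\le N$, $\eta\in(0,1)$ and $0<t\le\eta/H^2$. For all $y$ outside a set of $p_n$-measure at most $C\eta$, the following holds for all $z,e\in\R^d$:
\begin{equation}\label{eq:two}
\Phi_n(y,z)\le\frac{\eta^3t}{144Hd}\ \text{ and }\ \|e\|\le\frac1{48}\sqrt{\frac{\eta t}{d}}
\quad\Longrightarrow\quad
\Phi_{n-1}\big(R_n(y),R_{n-1}(z+e)\big)\le3t.
\end{equation}
\end{proposition}

\subsection{The guarantee and the sharp inversion tolerance}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal $C_1$ with the following property. Let $p\in\mathcal P_2^r$, suppose Assumptions \ref{as:first}--\ref{as:ot} hold, and let $\alpha\in(0,1)$. If
\[
r:=\Big(\frac{C_1HN^3}{\alpha^3}\,d\Big)^{(N+1)/2}\ei\le1,
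\]
then there is a coupling $(X_0,\tilde X_0)$ of $p$ and $\tilde q_0$ such that
\[
\P\big(\|X_0-\tilde X_0\|>r\big)\le\alpha+\TV(p_N,q).
\]
\end{theorem}

\begin{remark}[$O(\eps)$ error]
Fix $\gamma$, take the least $N$ allowed in \eqref{eq:tv}, and set $\alpha=\eps<1/2$. Then $d_{\rm P}(p,\tilde q_0)=O(\eps)$ as soon as $\ei\le\exp(-C_\gamma\log^2(d(1+W)/\eps))$. If $p$ is supported in a closed convex set of diameter $D$ and the output is projected onto this set, the same coupling bounds the squared $\W$-error by $r^2+D^2(\alpha+\TV(p_N,q))$.
\end{remark}

Define the \emph{inversion tolerance} $\delta_*=\delta_*(d,N,\gamma,\eps)$ as the supremum of those $\ei\in(0,1]$ for which Assumptions \ref{as:first}--\ref{as:ot} and $W\le1$ together imply $d_{\rm P}(p,\tilde q_0)\le1/4$.

\begin{corollary}[Sharp tolerance]\label{cor:tol}
Let $\eps\le\sqrt\gamma/12$ and $N\ge1+(8/\gamma)\log(1/\eps)$. For a universal $C$ and all $d\ge9$ with $d\ge CN^2\log d$,
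\[
\Big(\frac1{CN^4\,d}\Big)^{(N+1)/2}\le\delta_*\le\Big(\frac{CN^2\log d}{d}\Big)^{(N+1)/2}.
\]
In particular, $\log(1/\delta_*)=(\frac12+o(1))(N+1)\log d$ when $d\to\infty$ and $\log N=o(\log d)$.
\end{corollary}

For example, fix $\gamma$, and take $d=\lceil1/\eps\rceil$ and the least admissible $N$. Then $\delta_*=\exp(-\Theta(\log^2(1/\eps)))$ as $\eps\to0$, which is smaller than every fixed power of $\eps/d$.

\section{Discussion}

With the global Lipschitz assumption, the exponential rate obtained in \cite{cltx} is optimal. For OT blocks the assumption can be dropped, and $\sqrt d$ then takes the place of the Lipschitz constant, up to factors polynomial in $N$ and $\log d$.

Several questions remain. First, the two bounds match when $W$ is bounded. When $W^2\asymp d$, Theorem \ref{thm:upper} gives the power $d^{N+1}$ and Theorem \ref{thm:lower} gives $d^{(N+1)/2}$, and we have not determined the truth. Second, the lower bounds are worst-case over the flows and errors that the assumptions allow. They do not show that a particular training algorithm finds such flows, or that floating-point errors align with them. Third, a stochastic corrector as in \cite{chen} would move samples out of the small sets used in our examples. It would be useful to know whether it restores a polynomial tolerance under Assumption \ref{as:first} alone.

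\appendix

\section{Proofs in Section \ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Lemma \ref{lem:engulf}]
(i) Put $b=R(z)-R(y)$. With $a=z-y$, the left side of \eqref{eq:id} vanishes, so
\begin{equation}\label{eq:sym}
\Phi(y,R(z))+\Phi(z,R(y))=\an{z-y,R(z)-R(y)}.
\end{equation}
Suppose $s:=\Phi(y,R(z))>t$. By convexity of $\Phi(y,\cdot)$, we have $(t/s)b\in E(y,t)$. Then \eqref{eq:sym} gives $t\le(t/s)\an{z-y,b}\le|z-y|_{y,t}<t$, a contradiction.

(ii) By \eqref{eq:id},
\[
\Phi(x,R(z))=\Phi(y,R(z))+\Phi(x,R(y))-\an{x-y,b}.
\]
By (i), both $b$ and $R(x)-R(y)$ lie in $E(y,t)$. Hence the first term is at most $t$ and $|\an{x-y,b}|<t$. The second term is at most $\an{x-y,R(x)-R(y)}<t$, by \eqref{eq:sym} with $x$ in place of $z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Suppose a center $c$ has $s:=\sqrt{1-\theta^2}/\|c\|<1$. Then $s\|c\|^2\ge1-\theta^2$. For $x\in B(0,1)\cap B(c,\theta)$,
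\[
\|x-sc\|^2=(1-s)\|x\|^2+s\|x-c\|^2-s(1-s)\|c\|^2\le(1-s)+s\theta^2-(1-s)(1-\theta^2)=\theta^2.
\]
So $c$ may be replaced by $sc$.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:lower}

\subsection{Verification of the assumptions}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
Each $\bar R_n$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\R^d$, and it moves points by at most $B$. This gives Assumption \ref{as:ot}, non-degeneracy and square integrability. Being a bijection that fixes every point of $\Omega^c$, the map $\bar R_n$ preserves $\Omega$. The last sentence of the lemma follows, since $p(m+\Omega)=q(\Omega)\le\eps$.

Write $\bar R_{j:n}=\bar R_j\circ\cdots\circ\bar R_n$ and $\bar p_n(y)=p_n(y+m_n)$. Then $\bar R_{1:n}$ pushes $\bar p_n$ to $q$, so
\[
\log\bar p_n(y)=\log q(\bar R_{1:n}(y))+\sum_{j=1}^n\log\det\nabla\bar R_j(\bar R_{j+1:n}(y)).
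\]
Since $m_{n-1}-m_n=\gamma m_n$, formula \eqref{eq:xi} becomes
\[
\xi_n(y+m_n)=\nabla\log\bar p_n(y)+y-\nabla u_n(y)/\gamma.
\]
This vanishes on the open set $\Omega^c$, where $\bar p_n=q$.

Everywhere we have $\|\nabla\log\det\nabla\bar R_j\|\le d\Lambda B$ and $\|y\|\le\|\bar R_{1:n}(y)\|+NB$. By the chain rule,
\[
\|\xi_n(y+m_n)\|\le2\Lambda^N\|\bar R_{1:n}(y)\|+2Nd\Lambda^NB+B/\gamma.
\]
We change variables by $\bar R_{1:n}$, which preserves $\Omega$, and use the Cauchy--Schwarz inequality:
\[
\|\xi_n\|_{p_n}^2\le\E\big[(2\Lambda^N\|g\|+2Nd\Lambda^NB+B/\gamma)^2\mathbf 1_\Omega(g)\big]\le C\Big(\frac{Nd\Lambda^NB}{\gamma}\Big)^2q(\Omega)^{1/2}.
\]
Under \eqref{eq:small}, this is at most $\eps^2$.
\end{proof}

In both constructions below, the computed inverses have the form
\begin{equation}\label{eq:S}
S_n(y):=R_n\big(m_n+P_n(y-m_n)\big),
\end{equation}
where $P_n$ is a non-degenerate Borel map with $\sup\|P_n-\Id\|\le\ei$. Then $S_n$ is non-degenerate, $S_n-\Id$ is bounded, and $\sup\|T_n\circ S_n-\Id\|\le\ei$. So Assumption \ref{as:inv} holds. If $\tilde X_n\sim\tilde q_n$ is the computed trajectory, the centered variables $y_n=\tilde X_n-m_n$ satisfy
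\[
y_N\sim\calN(-m_N,I_d),\qquad y_{n-1}=\bar R_n(P_n(y_n)).
\]
To prove $(r,\eps)$-separation from $p$, it is therefore enough to show that $\dist(y_0,\Omega^c)\ge r$ with probability at least $1-\eps$.

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\theta=\sqrt{C_0\ell/d}$, so that $d^{-1/2}\le\theta\le1/2$. The constants $C$ below do not depend on $C_0$. Set
\[
r_n=4\ei\,\theta^{\,n-N-2}\quad(1\le n\le N),\qquad\beta=\theta/8,\qquad\zeta=\theta\ei/16.
\]
Then $r_{n+1}=\theta r_n$, $\theta^2r_N=4\ei$ and $\zeta\le\theta^2r_n/16$. Choose $r_0>r_1$ so large that $\P(\|y_N\|>r_0/d)\le\eps$.

\paragraph{Step 1: nested coverings.}
Let $\calC_1$ be the set of centers of a Rogers covering of $B(0,r_0)$ by balls of radius $r_1$. Given $\calC_n$, cover each $B(c,r_n)$, $c\in\calC_n$, by balls of radius $r_{n+1}$ as in Lemma \ref{lem:cover}, and let $\calC_{n+1}$ collect their centers. Then $\#\calC_n\le(Cd^{5/2})^n(r_0/r_n)^d$, and
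\begin{equation}\label{eq:nest}
\dist(c,\calC_n)\le\sqrt{1-\theta^2}\,r_n\qquad\text{for all }c\in\calC_{n+1}.
\end{equation}
The closed set
\[
\Omega:=\bigcup_{n=1}^N\{y:\dist(y,\calC_n)\le(1-\theta^2/16)r_n\}
\]
has volume at most $N(Cd^{5/2})^Ne^{-d\theta^2/16}\Vol B(0,r_0)$.

If $V$ is uniform on $B(0,(1-1/d)r_0)$, Fubini's theorem gives $\E\,q(V+\Omega)\le4\Vol\Omega/\Vol B(0,r_0)$. We translate $\Omega$ and all $\calC_n$ by a suitable value of $V$, keeping the notation. Then
\begin{equation}\label{eq:qOmega}
q(\Omega)\le e^{C\ell-C_0\ell/16},\qquad\dist(y,\calC_N)\le r_N\ \text{ for all }y\in B(0,r_0/d).
\end{equation}

\paragraph{Step 2: the blocks.}
Let $\rho_n=(1-\theta^2/8)r_n$ and $U_n(y)=\frac12\big(\rho_n^2-\dist(y,\calC_n)^2\big)_+$. This function is $r_n$-Lipschitz, and
\[
\tfrac12\|y\|^2+U_n(y)=\max\Big\{\tfrac12\|y\|^2,\ \max_{c\in\calC_n}\big(\an{c,y}+\tfrac12(\rho_n^2-\|c\|^2)\big)\Big\}
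\]
is convex. Let $k_\zeta$ be the product of $d$ copies of a fixed smooth even probability density on $[-1,1]$, each rescaled to $[-\zeta/\sqrt d,\zeta/\sqrt d]$. It is supported in $B(0,\zeta)$. Its first and second derivatives along unit vectors have $L^1$ norms at most $Cd/\zeta$ and $Cd^2/\zeta^2$.

Define $u_n:=(1-\beta)\,U_n*k_\zeta$. Then $u_n$ vanishes outside $\Omega$, and
\[
I+\nabla^2u_n\succeq\beta I,\quad\|\nabla u_n\|\le r_1,\quad\|\nabla^2u_n\|\le Cdr_1/\zeta,\quad\|\nabla^3u_n\|\le Cd^2r_1/\zeta^2.
\]
Since $r_1/\zeta=64\,\theta^{-N-2}$ and $\theta\ge d^{-1/2}$, the bounds of Lemma \ref{lem:plant} hold with $\Lambda=d^{CN}$ and $B=d^{CN}/\ei$. The right side of \eqref{eq:small} is then at least $e^{-C\ell}$. By \eqref{eq:qOmega}, condition \eqref{eq:small} holds once $C_0$ is a large enough universal constant.

\paragraph{Step 3: the inversion errors.}
Let $c_n(y)$ be the point of $\calC_n$ nearest to $y$, with ties broken by a fixed order. Put $s_n=\ei/r_n$, so $s_n\le s_N=\theta^2/4$. Define
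\[
P_n(y)=y+s_n(c_n(y)-y)\quad\text{if }\dist(y,\calC_n)\le r_n,\qquad P_n(y)=y\quad\text{otherwise}.
\]
This map moves points by at most $\ei$. It is an invertible affine map on each of finitely many Borel sets, hence non-degenerate. Define $S_n$ by \eqref{eq:S}. We claim that
\begin{equation}\label{eq:claim}
\dist(y,\calC_n)\le r_n\ \text{ and }\ (1-s_n)\dist(y,\calC_n)\le(1-\theta^2/4)r_n
\ \ \Longrightarrow\ \ \|\bar R_n(P_n(y))-c_n(y)\|\le\frac{\theta r_n}4.
\end{equation}

Write $c=c_n(y)$ and $y'=P_n(y)$, and take any $y''\in B(y',\zeta)$. Then $\|y''-c\|<\rho_n$. So for almost every such $y''$ we have $y''+\nabla U_n(y'')=c'$, where $c':=c_n(y'')$.

The affine function $h(x)=\an{x-(c+c')/2,\,c'-c}$ satisfies $h(y)\le0$, $h(c)=-\|c-c'\|^2/2$ and $h(y'')\ge0$. Since $y'=(1-s_n)y+s_nc$,
\[
0\le h(y'')\le h(y')+\zeta\|c-c'\|\le-\tfrac{s_n}2\|c-c'\|^2+\zeta\|c-c'\|.
\]
Hence $\|c-c'\|\le2\zeta/s_n=\beta r_n$. As $k_\zeta$ is even, $y'+\nabla(U_n*k_\zeta)(y')$ is an average of such points $c'$. It differs from $\bar R_n(y')$ by at most $\beta r_n$. This proves \eqref{eq:claim}.

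\paragraph{Step 4: the computed trajectory.}
With probability at least $1-\eps$ we have $\dist(y_N,\calC_N)\le r_N$, and then $y_N$ satisfies the hypothesis of \eqref{eq:claim} for $n=N$. If $y_{n+1}$ satisfies it at level $n+1\ge2$, then \eqref{eq:claim} and \eqref{eq:nest} give
\[
\dist(y_n,\calC_n)\le\big(\sqrt{1-\theta^2}+\theta^2/4\big)r_n\le(1-\theta^2/4)r_n.
\]
So $y_n$ satisfies it at level $n$. By induction, $\dist(y_0,\calC_1)\le\theta r_1/4\le r_1/8$. Every point of $\Omega^c$ is at distance at least $63r_1/64$ from $\calC_1$. Therefore $\dist(y_0,\Omega^c)\ge r_1/4=\ei\theta^{-(N+1)}=r$. \qed

\subsection{Proof of Theorem \ref{thm:lip}}

Here constants may depend on $L$ and $L'$. Fix $\mu>0$ and $\nu\in(0,1/8]$ with
\[
L'<L'':=1+(1-4\nu)\mu,\qquad1+\mu<L.
\]
Fix a smooth $1$-periodic function $\omega$ with $\int_0^1\omega=0$, $|\omega|\le1$, $|\omega'|\le1$ and $\int_0^1(\omega')^2\ge1-\nu$. A mollified triangle wave will do.

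For an integer $M$, put
\[
a_j=\tfrac18\ei(L')^{(M+1)j},\qquad b_j=3(L'')^Ma_j,\qquad D_j=\ei+(M+1)\mu\sum_{0\le i<j}b_i.
\]
As $M\to\infty$, the ratios $a_{j+1}/b_j$ and $D_j/b_j$ tend to zero uniformly in $j\ge0$. Fix $M$ so that
\begin{equation}\label{eq:M}
a_{j+1}+D_j\le\tau b_j\quad\text{for all }j\ge0,\qquad\tau:=\min(1,\mu)/100.
\end{equation}
Let $J=\lfloor N/(M+1)\rfloor$. A small constant $\beta\in(0,1)$ is chosen last. The constants in expressions $C\beta$ do not depend on it.

\paragraph{Step 1: oscillating statistics.}
Let $k=\lfloor d/2\rfloor$, and let $I_0,I_1,I_2,\dots$ alternate between two disjoint sets of $k$ coordinates. With $h_j=a_j/(\beta\sqrt k)$, define
\[
Q_j(x)=\frac{h_j}{\sqrt k}\sum_{i\in I_j}\omega(x_i/h_j+V_{ij}),\qquad0\le j\le J.
\]
Then $\|\nabla Q_j\|\le1$, $\|\nabla^2Q_j\|\le C\beta/a_j$ and $\|\nabla^3Q_j\|\le Cd/a_j^2$. Let $\Omega=\bigcup_{j\le J}\{|Q_j|\ge a_j\}$. Call $x$ \emph{good} if $x\notin\Omega$ and $\|\nabla Q_j(x)\|^2\ge1-2\nu$ for all $j\le J$.

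Take the phases $V_{ij}$ independent and uniform on $[0,1]$. For fixed $x$, Hoeffding's inequality gives
\[
\P(|Q_j(x)|\ge a_j)\le2e^{-\beta^2k/2},\qquad\P(\|\nabla Q_j(x)\|^2<1-2\nu)\le e^{-2\nu^2k}.
\]
By Fubini's theorem we can fix the phases so that
\begin{equation}\label{eq:good}
q(\Omega)+\P(y_N\text{ is not good})\le5(N+1)e^{-cd},\qquad c=c(\beta,\nu).
\end{equation}

\paragraph{Step 2: the blocks.}
For $0<2a\le b$, let $\chi_{a,b}$ be smooth and zero on $(-\infty,a]$, with
\[
0\le\chi_{a,b}''\le\mu,\qquad\chi_{a,b}''=\mu\text{ on }[2a,b],\qquad\chi_{a,b}''=0\text{ on }[b+a,\infty),\qquad|\chi_{a,b}'''|\le C/a.
\]
Then $0\le\chi_{a,b}'\le\mu b$ and $\chi_{a,b}'(s)\ge\mu(\min(s,b)-2a)$.

Group the blocks, in the order $N,N-1,\dots$, into stages $j=0,\dots,J-1$ of $M+1$ blocks each. In stage $j$, take
\[
u=\chi_{a_j,b_j}(Q_j)\ \text{ for the first $M$ blocks},\qquad u=\chi_{2a_{j+1},b_j}\Big(\frac{Q_j+Q_{j+1}}{\sqrt2}\Big)\ \text{ for the last block}.
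\]
Take $u=0$ for any remaining blocks. All these functions vanish outside $\Omega$.

In stage $j$, each has the form $\chi(F)$ with $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le C\beta/a_j$, while $\chi'\le Ca_j$. From $\nabla^2u=\chi''\nabla F\nabla F^T+\chi'\nabla^2F$ we get
\[
(1-C\beta)I\preceq I+\nabla^2u\preceq(1+\mu+C\beta)I.
\]
Similarly, $\|\nabla u\|\le Ca_j$ and $\|\nabla^3u\|\le Cd/a_j$. For small $\beta$, the bounds of Lemma \ref{lem:plant} thus hold with $\Lambda=L$ and $B=CdL^N/\ei$. Condition \eqref{eq:small} follows from \eqref{eq:good} and the lower bound on $d$, and so does $\P(y_N\text{ is not good})\le\eps$. This proves (i).

In \eqref{eq:S}, take $P_N=\Id+\ei\nabla Q_0$, and $P_n=\Id$ for $n<N$. Since $\ei\|\nabla^2Q_0\|\le C\beta<1$ for small $\beta$, the map $P_N$ is a diffeomorphism. This proves (ii).

\paragraph{Step 3: the computed trajectory.}
Let $x=y_N$ be good. Each block of stage $j$ moves the point by at most $\mu b_j$. So the point is within $D_j$ of $x$ when stage $j$ begins, and stays in a ball $B(x,Ca_j)$ during that stage. For small $\beta$, the gradients of $Q_j$ and $Q_{j+1}$ on this ball are within $\nu$ of their values at $x$. Hence, for all $y,y'$ in the ball,
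\begin{equation}\label{eq:align}
\an{\nabla Q_i(y),\nabla Q_i(y')}\ge1-4\nu,\qquad i\in\{j,j+1\},\ i\le J.
\end{equation}

We show by induction that $Q_j\ge3a_j$ after $j$ stages. For $j=0$, the error $P_N$ raises $Q_0$ to at least $-a_0+8a_0(1-4\nu)\ge3a_0$.

Suppose the claim holds for some $j<J$. By \eqref{eq:align}, each of the first $M$ blocks of stage $j$ changes the value $Q$ of $Q_j$ to a value $Q^+$ with
\[
Q^+-2a_j\ge L''\big(\min(Q,b_j)-2a_j\big).
\]
Since $b_j-2a_j\ge(L'')^Ma_j$, after these blocks $Q_j\ge(L'')^Ma_j=b_j/3$. They do not move the coordinates in $I_{j+1}$, so $Q_{j+1}\ge-a_{j+1}-D_j\ge-\tau b_j$ by \eqref{eq:M}.

At the last block of the stage, therefore, $F\ge b_j/5$ and $\chi'(F)\ge\mu(1/5-4\tau)b_j\ge\mu b_j/7$. By \eqref{eq:align}, this block increases $Q_{j+1}$ by at least $(1-4\nu)\mu b_j/(7\sqrt2)\ge5\tau b_j$. Thus $Q_{j+1}\ge4\tau b_j\ge3a_{j+1}$, which completes the induction.

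Finally, $Q_J(y_0)\ge3a_J$, whereas $Q_J<a_J$ on $\Omega^c$. As $Q_J$ is $1$-Lipschitz,
\[
\dist(y_0,\Omega^c)\ge2a_J\ge\tfrac14(L')^{N-M}\ei.
\]
This proves (iii). \qed

\section{Proofs and lemmas in Section \ref{sec:upper}}\label{app:upper}

\subsection{Estimates for one block}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Write $v=R_n-\Id$ and $s=\nabla\log p_n$. Then \eqref{eq:xi} reads $s+\Id=v/\gamma+\xi_n$. By \eqref{eq:fwd}, we have $\W(p_j,q)\le\sqrt{W^2+4}\le\gamma H$ for $j\ge0$, and $\KL(p_j\|q)\le2H$ for $j\ge1$. Hence $\|v\|_{p_n}=\W(p_n,p_{n-1})\le2\gamma H$ and $\|\Id\|_{p_n}\le\sqrt d+2H$. It follows that
\[
\int\|\nabla p_n\|\,dy\le\|s\|_{p_n}\le\sqrt d+4H+1\le6H\sqrt d.
\]

Any $C^1$ field $Z\in L^2(p_n)$ with $\operatorname{div}Z\ge0$ satisfies $\int\operatorname{div}Z\,dp_n=-\an{Z,s}_{p_n}$. To see this, integrate by parts against cutoffs increasing to $1$ whose gradients tend uniformly to $0$. We apply this to $Z=\Id$ and to $Z=R_n=(1+\gamma)\Id+\gamma s-\gamma\xi_n$, and obtain
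\[
\int\tr A_n\,dp_n=(1+\gamma)d-\gamma\|s\|_{p_n}^2+\gamma\an{\xi_n,s}_{p_n}\le(1+\gamma)d+\gamma\eps^2/4\le4d.
\]

Now let $n\ge2$. The change of variables formula $p_n=(p_{n-1}\circ R_n)\det A_n$ gives
\[
\int\log\det A_n\,dp_n=\KL(p_n\|q)-\KL(p_{n-1}\|q)+\an{\Id,v}_{p_n}+\tfrac12\|v\|_{p_n}^2.
\]
Also,
\[
\int\tr(A_n-I)\,dp_n=-\an{v,s}_{p_n}=\an{\Id,v}_{p_n}-\an{v,v/\gamma+\xi_n}_{p_n}\le\an{\Id,v}_{p_n}+\gamma\eps^2/4.
\]
Subtracting, the function $\Theta:=\tr(A_n-I)-\log\det A_n$ satisfies $\int\Theta\,dp_n\le2H+1/2$.

For $a>0$ we have $a-1-\log a\ge\frac14\min\{(a-1)^2,|a-1|\}$. Applying this to the eigenvalues of $A_n$ yields $\|A_n-I\|_{\rm HS}\le2\sqrt\Theta+4\Theta\le1+5\Theta$. Integration gives the last bound.
\end{proof}

The next lemma lets us use these averages along short random segments.

\begin{lemma}\label{lem:path}
Let $\rho\in W^{1,1}(\R^d)$ be a probability density, let $Y\sim\rho$ be independent of $g$, and let $\sigma>0$. Put $\Delta=\sigma\int\|\nabla\rho\|\,dy$. Then the law of $Y+\sigma g$ is within $\Delta$ of $\rho$ in total variation. Moreover, there is an event $\calE$ with $\P(\calE^c)\le2\Delta$ such that, for every $s\in[0,1]$ and every Borel $F\ge0$,
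\[
\E[F(Y+s\sigma g,g)\mathbf 1_\calE]\le2\,\E F(Y,g).
\]
\end{lemma}

\begin{proof}
Let $G(y,g)=\sigma\int_0^1|\an{\nabla\rho(y+s\sigma g),g}|\,ds$. Then $\E\int G(y,g)\,dy\le\Delta$. For fixed $s$ and $g$, we have $|\rho(y+s\sigma g)-\rho(y)|\le G(y,g)$ for almost every $y$. Taking $s=1$ gives the first claim.

Let $\calE=\{G(Y,g)\le\rho(Y)/2\}$. Then
\[
\P(\calE^c)=\E\int\rho(y)\mathbf 1\{\rho(y)<2G(y,g)\}\,dy\le2\Delta.
\]
On $\calE$ we have $\rho(Y)\le2\rho(Y+s\sigma g)$ almost surely. The last claim follows by substituting $y+s\sigma g$ for $y$ in the integral.
\end{proof}

For $\rho=p_n$, Lemma \ref{lem:avg} gives $\Delta\le6\sigma H\sqrt d$. Taylor's formula gives
\begin{align*}
\Phi_n(y+\sigma g,R_n(y))&=\sigma^2\int_0^1(1-s)\an{A_n(y+s\sigma g)g,g}\,ds,\\
R_n(y+\sigma g)-R_n(y)-\sigma g&=\sigma\int_0^1(A_n(y+s\sigma g)-I)g\,ds.
\end{align*}
Combining Lemmas \ref{lem:path} and \ref{lem:avg}, we obtain for $Y\sim p_n$ that
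\begin{align}
\E[\Phi_n(Y+\sigma g,R_n(Y))\mathbf 1_\calE]&\le4\sigma^2d&&(n\ge1),\label{eq:D}\\
\E[\|R_n(Y+\sigma g)-R_n(Y)-\sigma g\|\mathbf 1_\calE]&\le28H\sigma&&(n\ge2).\label{eq:flat}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Take $\sigma=\sqrt{\eta t/d}$, so that $\Delta\le6H\sqrt{\eta t}\le6\eta$. By \eqref{eq:D} and Markov's inequality,
\[
\P\big(\Phi_n(Y+\sigma g,R_n(Y))>t\big)\le4\eta+12\eta=16\eta.
\]
The same holds with $-g$ in place of $g$. Since the left side of \eqref{eq:id} is nonnegative, every $b\in E(y,t)$ satisfies $\an{a,b}\le t+\Phi_n(y+a,R_n(y))$ for all $a$. Taking $a=\pm\sigma g$, we get $\P(\sigma|g|_{Y,t}>2t)\le32\eta$. So for $y$ outside a set of $p_n$-measure $64\eta$, the median of $|g|_{y,t}$ is at most $2t/\sigma$.

The mean of a norm of $g$ is at most three times its median. Indeed, the Lipschitz constant of the norm is at most $3/2$ times the median, by comparison with a single linear functional. By Gaussian concentration, the mean exceeds the median by at most $\sqrt{\pi/2}$ times that constant. Thus $w_n(y,t)\le6t/\sigma=6\sqrt{td/\eta}$.
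\end{proof}

\subsection{Estimate for two consecutive blocks}

\begin{proof}[Proof of Lemma \ref{lem:contact}]
Let $f$ be the convolution of $z\mapsto(|z-x'|_*-3\tau/2)_+$ with a smooth probability density supported in $\{|\cdot|_*\le\tau/2\}$. Then $f$ is smooth, convex and nonnegative, and
\[
f(z)=0\ \text{ if }|z-x'|_*\le\tau,\qquad f(z)\ge|z-x'|_*-2\tau,\qquad|\an{\nabla f(z),a}|\le|a|_*.
\]
For $0\le s\le\lambda$, define the $C^1$ map $\Psi_s:=\Id-s\,\nabla f\circ R$. Consider the Borel set
\[
\Gamma:=\big\{y:\ f(R(y))>0,\text{ and $R(y)$ minimizes }\psi-\lambda f-\an{\Psi_\lambda(y),\cdot}\text{ over }\R^d\big\}.
\]

\emph{The event implies $Y\in\Psi_\lambda(\Gamma)$.} On the event in the lemma, the function $\Phi(Y,\cdot)-\lambda f$ takes a negative value. It attains its minimum at some $z_*$, because $\psi$ is superlinear and $f$ is Lipschitz. As $\Phi\ge0$, we have $f(z_*)>0$. With $y=\nabla\psi(z_*)$, the first-order condition reads $Y=\Psi_\lambda(y)$. Hence $y\in\Gamma$.

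\emph{For $s<\lambda$, the map $\Psi_s$ is injective on $\Gamma$.} For $y\in\Gamma$,
\[
\psi-sf-\an{\Psi_s(y),\cdot}=\Big(1-\frac s\lambda\Big)\big(\psi-\an{y,\cdot}\big)+\frac s\lambda\big(\psi-\lambda f-\an{\Psi_\lambda(y),\cdot}\big).
\]
The point $R(y)$ minimizes both functions on the right, and is the only minimizer of the first. It is therefore the only minimizer of the left side. So $\Psi_s(y)$ determines $y$.

\emph{The Jacobians decrease in $s$.} At $y\in\Gamma$, the second-order condition gives $0\preceq\lambda\nabla^2f(R(y))\preceq\nabla R(y)^{-1}$. Hence $\nabla^2f(R(y))\nabla R(y)$ has real eigenvalues in $[0,1/\lambda]$. Thus $J_s:=\det\nabla\Psi_s$ satisfies $0\le J_\lambda\le J_s\le1$ on $\Gamma$.

Let $\rho$ be the density of $Y$. Since $|\partial_s\rho(\Psi_s(y))|\le|\nabla\rho(\Psi_s(y))|_*$, on $\Gamma$ we have
\[
\rho(\Psi_\lambda)J_\lambda\le\rho+\int_0^\lambda|\nabla\rho(\Psi_s)|_*\,J_s\,ds.
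\]
Integrate over $\Gamma$ and apply the area formula, using injectivity for the last term:
\[
\int_{\Psi_\lambda(\Gamma)}\rho\le\int_\Gamma\rho(\Psi_\lambda)J_\lambda\le\int_\Gamma\rho+\lambda\int_{\R^d}|\nabla\rho|_*.
\]
Finally, $\Gamma\subset\{y:|R(y)-x'|_*>\tau\}$ and $\int|\nabla\rho|_*=\E|g|_*/\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Set
\[
M=6\sqrt{td/\eta},\qquad\sigma=\frac{\eta t}{HM},\qquad\lambda=\frac{\eta\sigma}{M}=\frac{\eta^3}{36Hd}.
\]
The hypotheses in \eqref{eq:two} then read $\Phi_n(y,z)\le\lambda t/4$ and $\|e\|\le t/(8M)$.

Let $Y'\sim p_n$ be independent of $g$. Put $Y=Y'+\sigma g$ and $X'=R_n(Y')\sim p_{n-1}$. Let $|\cdot|_*$ be the norm $|\cdot|_{X',t}$ attached to $\varphi_{n-1}$. It depends on $Y'$ but not on $g$. By Lemma \ref{lem:width}, the event $\mathcal G=\{w_{n-1}(X',t)\le M\}$ has probability at least $1-64\eta$. On $\mathcal G$ we have $|\cdot|_*\le2M\|\cdot\|$ by \eqref{eq:rad}, and therefore
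\[
|R_n(Y)-X'|_*\le\sigma|g|_*+2M\|R_n(Y'+\sigma g)-R_n(Y')-\sigma g\|.
\]

Apply Lemma \ref{lem:path} to $Y'$, noting that $\Delta\le6\sigma H\sqrt d=\eta\sqrt{\eta t}\le\eta$. By \eqref{eq:flat},
\[
\E\big[|R_n(Y)-X'|_*\mathbf 1_{\mathcal G\cap\calE}\big]\le\sigma M+56H\sigma M\le57\eta t.
\]
Hence $\P(\mathcal G\cap\{|R_n(Y)-X'|_*>t/8\})\le C\eta$.

Conditionally on $Y'$, we now apply Lemma \ref{lem:contact} to $R_n$ with $\tau=t/8$. On $\mathcal G$ its last term is at most $\lambda M/\sigma=\eta$. So with probability at least $1-C\eta$, the event $\mathcal G$ holds and
\[
|z-X'|_*\le t/4+\Phi_n(Y,z)/\lambda\qquad\text{for all }z\in\R^d.
\]

On this event, the choice $z=R_n(Y)$ gives $|R_n(Y)-X'|_*\le t/4$. If $z$ and $e$ satisfy the hypotheses of \eqref{eq:two} at $y=Y$, then $|z+e-X'|_*\le t/4+t/4+t/4<t$. Lemma \ref{lem:engulf}(ii), for $\varphi_{n-1}$ with base point $X'$, gives $\Phi_{n-1}(R_n(Y),R_{n-1}(z+e))\le3t$.

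The set of $y$ at which \eqref{eq:two} fails for some $z,e$ is the projection of a $\sigma$-compact set, hence Borel. We have shown that $Y$ lies in it with probability at most $C\eta$. The law of $Y$ is within $\eta$ of $p_n$ in total variation, so its $p_n$-measure is also at most $C\eta$.
\end{proof}

\subsection{Proofs of the guarantee and the tolerance}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Couple $X_N\sim p_N$ and $\tilde X_N\sim q$ so that $\P(X_N\ne\tilde X_N)=\TV(p_N,q)$. Put $X_{n-1}=R_n(X_n)$ and $\tilde X_{n-1}=S_n(\tilde X_n)$. Then $X_n\sim p_n$, $\tilde X_n\sim\tilde q_n$, and
\[
\tilde X_{n-1}=R_n(\tilde X_n+e_n),\qquad e_n:=T_n(S_n(\tilde X_n))-\tilde X_n,\qquad\E\|e_n\|^2\le\ei^2.
\]
Let $\eta=\alpha/(C_2N)$, with a universal $C_2\ge2$ to be fixed below. Define
\[
\kappa=\frac{432Hd}{\eta^3},\qquad\delta=\frac{\ei}{\sqrt\eta},\qquad t_n=\kappa^{N-n}\,\frac{48^2d\,\delta^2}{\eta}.
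\]
With $C_1=432C_2^3$ we have $r=\kappa^{(N+1)/2}\ei$. A direct computation gives
\begin{equation}\label{eq:t1}
12\sqrt{t_1d/\eta}=\frac{4\eta^{3/2}}{3H}\,r\le\frac rH.
\end{equation}
Since $r\le1$, it follows that $t_n\le t_1\le\eta/H^2$ for all $n$.

Consider the event on which all of the following hold:
\begin{itemize}
\item[(a)] $X_N=\tilde X_N$, and $\|e_n\|\le\delta$ for all $n$;
\item[(b)] $w_n(X_n,t_n)\le6\sqrt{t_nd/\eta}$ for $n=1$ and $n=N$;
\item[(c)] for $2\le n\le N$, property \eqref{eq:two} holds at $y=X_n$ with $t=t_{n-1}/3$.
\end{itemize}
By Chebyshev's inequality, Lemma \ref{lem:width} and Proposition \ref{prop:two}, its complement has probability at most $\TV(p_N,q)+CN\eta$. We fix $C_2$ so that $CN\eta\le\alpha$.

On this event we claim that $\Phi_n(X_n,\tilde X_{n-1})\le t_n$ for $n=N,\dots,1$. For $n=N$, conditions (a), (b) and \eqref{eq:rad} give
\[
|e_N|_{X_N,t_N}\le12\delta\sqrt{t_Nd/\eta}=t_N/4,
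\]
so Lemma \ref{lem:engulf}(i) applies.

Suppose the claim holds for some $n\ge2$. For $t=t_{n-1}/3$ we have $\eta^3t/(144Hd)=t_n$. Also $t\ge t_N$, so $\delta\le\sqrt{\eta t/d}/48$. Thus (c), with $z=\tilde X_{n-1}$ and $e=e_{n-1}$, proves the claim for $n-1$.

For $n=1$, the claim says that $\tilde X_0-X_0$ lies in the body $E(X_1,t_1)$ of $\varphi_1$. By \eqref{eq:rad}, (b) and \eqref{eq:t1}, we conclude that $\|\tilde X_0-X_0\|\le12\sqrt{t_1d/\eta}\le r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tol}]
The hypotheses imply $\eps<1/8$, $1/\gamma\le N$ and $\log(1/\eps)\le N$.

If $W\le1$, then $H\le3N$, and $\TV(p_N,q)\le1/8$ by \eqref{eq:tv}. Take $\alpha=1/8$ in Theorem \ref{thm:upper}. For a large universal $C$ and $\ei\le(CN^4d)^{-(N+1)/2}$, we have $r\le1/4$, and so $d_{\rm P}(p,\tilde q_0)\le1/4$. This proves the lower bound on $\delta_*$.

For the upper bound, let $\|m\|=1$ and $d\ge16C_0N^2\log d$, and take $\ei=(4C_0N^2\log d/d)^{(N+1)/2}$. Then $d^{-N}\le\ei\le1$, so
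\[
\ell\le N^2\log d+\log(2N)+N+N\log d\le4N^2\log d.
\]
Theorem \ref{thm:lower} applies and makes $p$ and $\tilde q_0$ $(1,\eps)$-separated. Hence $d_{\rm P}(p,\tilde q_0)\ge3/4$. The same example satisfies Assumption \ref{as:inv} for every larger value of $\ei$, so $\delta_*\le\ei$.
\end{proof}

\end{document}
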